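# Sharp non-exchangeability bounds for shock model copulas in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** How far from exchangeable can a random vector be if its dependence is caused by a common shock? For two components and independent shocks, Kokol Bukovšek, Košir, Mojškerc and Omladič found the sharp bounds of the asymmetry measure $\mu_\infty$: they are $4/27$ for Marshall and maxmin copulas and $3-2\sqrt2$ for reflected maxmin copulas. We find the sharp bounds for these three families, again with independent shocks, in every dimension $d\ge3$, and we construct shock models that attain them. The Marshall and maxmin bounds coincide only for $d=2,3,5,7,9$. The reflected maxmin bound equals the bound for all copulas when $d=3$, yet lies below the maxmin bound for every even $d\ge10$. Our main result is the maxmin bound, which we prove for all one-factor copulas of dimension $d\ge3$ with stochastically increasing links. We also give sharp bounds for maxima of arbitrarily many independent shocks and for extreme value copulas.

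## 1 Introduction

Shock models describe systems whose components are exposed to individual shocks and to a shock common to all of them. They go back to Marshall and Olkin [16], and they lead to three main families of copulas: Marshall copulas [15], maxmin copulas [18], and reflected maxmin (RMM) copulas [12]. All three have been extended to any number of components [1, 2, 5, 10]. One reason to use them is that they need not be exchangeable, so it matters how much asymmetry each family can accommodate.

Klement and Mesiar [8] and Nelsen [17] proved that $|C(x,y)-C(y,x)|\le1/3$ for every bivariate copula. The largest such difference, $\mu_\infty(C)$, is one of the measures of asymmetry axiomatized in [3]; see [11] for recent work on it. Durante and Mesiar [4] obtained the sharp bound $4^4/5^5$ for bivariate extreme value copulas. Kokol Bukovšek, Košir, Mojškerc and Omladič [9] obtained $4/27$ for bivariate Marshall and maxmin copulas and $3-2\sqrt2$ for bivariate RMM copulas. Harder and Stadtmüller [7] showed that the sharp bound for all $d$-copulas is $(d-1)/(d+1)$. We know of no better published bound for the three shock families when $d\ge3$.

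The constants of [9] are attained, so they cannot be lowered. We determine what becomes of them when the restriction to two components is removed and the shocks remain independent. The first values are as follows; the column $d=2$ is from [9] and the last row is from [7].

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|
| Marshall | .1481 | .25 | .25 | .3849 | .3849 | .4725 | .4725 | .5350 | .5350 | .5824 |
| maxmin | .1481 | .25 | .3443 | .3849 | .4517 | .4725 | .5228 | .5350 | .5745 | .5835 |
| RMM | .1716 | .5 | .5 | .5 | .5 | .5282 | .5282 | .5680 | .5680 | .6040 |
| all copulas | .3333 | .5 | .6 | .6667 | .7143 | .75 | .7778 | .8 | .8182 | .8333 |

The main contribution is the maxmin row (Theorem 5.3). Three different constructions are needed to attain it: one for even $d$, one for odd $d\le9$, and one for odd $d\ge11$. The matching upper bound holds whenever the components are conditionally independent given a real factor and stochastically increasing in it. Thus, for $d\ge3$, no choice of increasing links produces more asymmetry than maximum and minimum do. The proof splits a permutation into decreasing runs and replaces the factor by a variable with two values, using an inequality that controls the loss in this replacement.

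Section 2 contains the definitions. Section 3 treats models with several common shocks and extreme value copulas. Marshall, maxmin and RMM copulas follow in Sections 4, 5 and 6, and Section 7 describes the shocks behind the extremal copulas. The longer proofs are collected in the Appendix.

## 2 Preliminaries

Throughout, $k=\lfloor d/2\rfloor$, $n=\lceil d/2\rceil$ and $t_+=\max\{t,0\}$. A *$d$-copula* is a distribution function on $[0,1]^d$ with uniform margins. It satisfies
$$C(u)\le\min_i u_i,\qquad C(u)-C(v)\le\sum_i(u_i-v_i)_+ .\tag{1}$$
For a permutation $\pi$ write $u_\pi=(u_{\pi(1)},\dots,u_{\pi(d)})$. As in [7], but without normalization, put
$$\mu_\infty(C)=\max_{u,\pi}|C(u)-C(u_\pi)|,\qquad \mu_\infty(\mathcal F)=\sup_{C\in\mathcal F}\mu_\infty(C).$$
The absolute value may be dropped, since $u$ is also a permutation of $u_\pi$. For $r>1$ let
$$\Phi(r)=\max_{0\le x\le1}(x-x^r)=\Bigl(1-\frac1r\Bigr)r^{-1/(r-1)}.$$
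If $C(u_\pi)\ge C(u)^r$ for all $u$ and $\pi$, then $\mu_\infty(C)\le\Phi(r)$.

Let $X_1,\dots,X_d,Z$ be independent shocks with continuous distribution functions. Let the $i$-th component $V_i$ be one of $\max\{X_i,Z\}$, $\min\{X_i,Z\}$ and $-\min\{X_i,Z\}$. Conditioning on $F_Z(Z)=z$ gives the copula of $(V_1,\dots,V_d)$ in the form
$$C(u)=\int_0^1\prod_{i=1}^dK_i(u_i,z)\,dz.\tag{2}$$
The *kernels* of the three links are, respectively:

- **(a)** $K(t,z)=\alpha(t)\,\mathbf 1[z\le\beta(t)]$, where $\alpha(t)\beta(t)=t$;
- **(b)** $K(t,z)=1$ for $z\le\theta(t)$ and $K(t,z)=\psi(t)$ for $z>\theta(t)$, where $(1-\psi(t))(1-\theta(t))=1-t$;
- **(c)** $K(t,z)=\alpha(t)\,\mathbf 1[z>1-\beta(t)]$, where $\alpha(t)\beta(t)=t$.

The *generators* $\alpha,\beta,\psi,\theta$ are nondecreasing maps of $[0,1]$ into itself. They are the distribution functions of $X_i$ and $Z$ (in case (c), of $-X_i$ and $-Z$) evaluated at the $t$-quantile of $V_i$.

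A copula (2) is a *Marshall copula* if all its kernels have type (a). It is a *maxmin copula* if some have type (a) and the rest type (b), and an *RMM copula* if some have type (a) and the rest type (c). In the last two cases every division of the indices into two nonempty groups is allowed. We denote these families by $\mathcal M_d$, $\mathcal M^m_d$ and $\mathcal M^{m\sigma}_d$. For $d=2$ they are the families of [9]. Our upper bounds hold for arbitrary generators, and all our extremal copulas come from actual shocks.

Let $\mathcal L_d$ be the family of all copulas (2) in which each $K_i:[0,1]^2\to[0,1]$ is nondecreasing in $t$, is nonincreasing in $z$, and satisfies $\int_0^1K_i(t,z)\,dz=t$. These are the one-factor copulas of [13] with stochastically increasing links. Both $\mathcal M_d$ and $\mathcal M_d^m$ are contained in $\mathcal L_d$.

**2.1 Example.** The copula
$$E(u)=\min\{u_1,\dots,u_n\}\,u_{n+1}\cdots u_d$$
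belongs to all three shock families, because the kernel $\mathbf 1[z\le t]$ has type (a) and the kernel $t$ has, almost everywhere, each of the three types. Let $u$ have the entry $x$ in positions $1,\dots,n$, let $v$ have the entry $x$ in positions $n,\dots,2n-1$, and let all other entries be $1$. Then $v$ is a permutation of $u$, and $E(u)=x$, $E(v)=x^n$. Hence $\mu_\infty(E)\ge\Phi(n)$. $\square$

## 3 Several common shocks and extreme value copulas

Let $\mathcal S_d$ be the family of copulas of vectors $V_i=\max\{Z_S: i\in S\}$. Here the $Z_S$ are independent shocks with continuous distribution functions, indexed by subsets $S$ that cover $\{1,\dots,d\}$; see [14]. The proof of our first result is a multiplicative version of the argument of Harder and Stadtmüller [7]. We take from them both the averaging of two estimates and the pattern of the extremal point.

**3.1 Theorem.** *For $d\ge2$,*
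$$\mu_\infty(\mathcal S_d)=\Phi\Bigl(\frac{d+1}2\Bigr)=\frac{d-1}{d+1}\Bigl(\frac2{d+1}\Bigr)^{2/(d-1)},$$
*and the bound is attained.*

*Proof.* The joint distribution function is $\prod_SF_S(\min_{i\in S}x_i)$. Its quotient by the margin $\prod_{S\ni i}F_S(x_i)$ is nonincreasing in $x_i$, so $C(u)/u_i$ is nonincreasing in $u_i$. For $u\in(0,1]^d$ and $v=u_\pi$ this gives
$$C(v)\ge C(u)\prod_i\min\{1,v_i/u_i\},\qquad C(v)\ge\prod_iv_i=\prod_iu_i .$$
Multiplying, we get $C(v)^2\ge C(u)\prod_i\min\{u_i,v_i\}\ge C(u)^{d+1}$, which proves the upper bound.

For odd $d$ it is attained by $E$. For $d=2k$ take $V_1=\dots=V_k=\max\{X,Z\}$ and $V_{k+1}=Z$, and let the remaining components be further independent shocks. The copula is
$$C(u)=B(\min\{u_1,\dots,u_k\},u_{k+1})\,u_{k+2}\cdots u_d,\tag{3}$$
where $B$ is the copula of $(V_1,V_{k+1})$. Let $u=(x,\dots,x,\sqrt x,1,\dots,1)$ with $k$ entries $x$, and let $v$ be $u$ reversed. Then
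$$C(u)=B(x,\sqrt x),\qquad C(v)=B(\sqrt x,x)\,x^{k-1}.\tag{4}$$
Let $X$ lie below the support of $Z$ with probability $\sqrt x$ and above it otherwise. Then $B(s,t)=\min\{s,\,t\max\{s,\sqrt x\}\}$, a member of the extremal family of [9]. So $C(u)=x$ and $C(v)=x^{(d+1)/2}$. $\square$

An *extreme value copula* has the form $C(e^{-t_1},\dots,e^{-t_d})=e^{-\ell(t)}$, where $\ell$ is nondecreasing, positively homogeneous and convex, and $\max_it_i\le\ell(t)\le\sum_it_i$; see [6]. The case $d=2$ of the next theorem is the result of [4].

**3.2 Theorem.** *For $d\ge2$, the sharp bound of $\mu_\infty$ for extreme value $d$-copulas is $\Phi(\frac d2+\frac12)$ if $d$ is odd and $\Phi(\frac d2+\frac14)$ if $d$ is even. It is attained by a Marshall–Olkin copula.*

*Proof.* It suffices to bound $\ell(t_\pi)$ when $\ell(t)=1$. Let $t_{(1)}\le\dots\le t_{(d)}\le1$ be the ordered entries of $t$. For $\lambda,\sigma\ge0$, monotonicity and subadditivity give
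$$\ell(t_\pi)\le\lambda+\sum_i(t_{\pi(i)}-\lambda t_i)_+\le\lambda+\sum_i(t_i-\sigma)_++\sum_i(\sigma-\lambda t_i)_+ .$$
If $d=2k+1$, take $\lambda=1$ and $\sigma=t_{(k+1)}$. The right-hand side is then at most $k+1$. If $d=2k$, take $\sigma=t_{(k)}$ and $\lambda\in[0,1]$ with $\lambda t_{(k+1)}=t_{(k)}$. The right-hand side becomes
$$\lambda+\sum_{i>k}t_{(i)}-\lambda\sum_{i\le k}t_{(i)}\le\lambda+k-1+(1-\lambda^2)t_{(k+1)}\le k+\tfrac14 .$$
The odd bound is attained by $E$. For even $d$ use (3) with $B(s,t)=\min\{s,t\sqrt s\}$. Then (4) gives $C(u)=x$ and $C(v)=x^{k+1/4}$. Both are Marshall–Olkin copulas. $\square$

## 4 Marshall copulas

For kernels of type (a), formula (2) reads $C(u)=\prod_i\alpha_i(u_i)\cdot\min_i\beta_i(u_i)$. With Section 6 in mind, we state the basic estimate for products of such copulas. Its proof is in the Appendix.

**4.1 Lemma.** *Let $d\ge3$, let $G_1,\dots,G_m$ be a partition of $\{1,\dots,d\}$, and let $\alpha_i,\beta_i$ be generators as in* (a). *Then*
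$$D(u)=\prod_{i=1}^d\alpha_i(u_i)\prod_{l=1}^m\min_{i\in G_l}\beta_i(u_i)$$
*satisfies $D(u_\pi)\ge D(u)^n$ for all $u$ and $\pi$.*

**4.2 Theorem.** *For $d\ge3$ we have $\mu_\infty(\mathcal M_d)=\Phi(\lceil d/2\rceil)$, and the bound is attained.*

*Proof.* Combine Lemma 4.1 for $m=1$ with Example 2.1. $\square$

**4.3 Remark.** The bivariate constant $4/27=\Phi(3/2)$ follows the formula of Theorem 3.1. In even dimensions $d\ge4$ one common shock no longer reaches that bound, while the two common shocks in (3) do.

## 5 Maxmin copulas

Let
$$\chi_k(x)=x^{k+2}(2-x)+x^{2k+1}(1-x)(2-x)^2,$$
and for $d\ge3$ define
$$T_d=\begin{cases}\displaystyle\max_{0\le x\le1}\bigl(x-x^{k+1}-(1-x)x^{2k}\bigr);&\text{if } d=2k,\\[2mm] \displaystyle\max_{0\le x\le1}\bigl(x-\min\{x^{k+1},\chi_k(x)\}\bigr);&\text{if } d=2k+1.\end{cases}$$
The following lemma is the main estimate of the paper. We prove it in the Appendix.

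**5.1 Lemma.** *If $d\ge3$ and $C\in\mathcal L_d$, then $\mu_\infty(C)\le T_d$.*

**5.2 Example.** Fix $x\in(0,1)$ and put $y=x(2-x)$. Let $w=y$ if $d$ is even and $w=x+(1-x)y$ if $d$ is odd. We use the kernel $\mathbf 1[z\le t]$ of type (a) and the following kernels of type (b):
$$\mathsf A_q:\quad\psi(t)=\min\{t,q\},\quad\theta(t)=\frac{(t-q)_+}{1-q};$$
$$\mathsf B:\quad\theta(t)=\min\{t,x\},\quad\psi(t)=\frac{(t-x)_+}{1-x}.$$
Write $\langle c,e\rangle$ for the function equal to $c$ on $(0,x]$ and to $e$ on $(x,1]$. The table defines a maxmin copula $C$ and two points $u$ and $v$.

| kernel | number of indices | $u_i$ | $K_i(u_i,\cdot)$ | $v_i$ | $K_i(v_i,\cdot)$ |
|---|---|---|---|---|---|
| $\mathbf 1[z\le t]$ | $1$ | $x$ | $\langle1,0\rangle$ | $w$ | $\mathbf 1[z\le w]$ |
| $\mathsf B$ | $k-1$ | $x$ | $\langle1,0\rangle$ | $y$ | $\langle1,x\rangle$ |
| $\mathsf A_x$ | $k$ | $y$ | $\langle1,x\rangle$ | $x$ | $\langle x,x\rangle$ |
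| $\mathsf A_y$ | $d-2k$ | $w$ | $\langle1,y\rangle$ | $y$ | $\langle y,y\rangle$ |

For either parity, $v$ is a permutation of $u$. By (2),
$$C(u)=x,\qquad C(v)=x^ky^{d-2k}\bigl(x+(w-x)x^{k-1}\bigr).$$
Thus $C(v)=x^{k+1}+(1-x)x^{2k}$ for even $d$, and $C(v)=\chi_k(x)$ for odd $d$. $\square$

**5.3 Theorem.** *For $d\ge3$ we have $\mu_\infty(\mathcal M^m_d)=\mu_\infty(\mathcal L_d)=T_d$, and the bound is attained by a maxmin copula.*

*Proof.* The upper bound is Lemma 5.1. For even $d$ it is attained by Example 5.2 with a suitable $x$. For odd $d$ it is attained by the better of Examples 2.1 and 5.2. $\square$

The next result, also proved in the Appendix, says which of the two is better.

**5.4 Proposition.** *Let $d\ge3$. Then $\mu_\infty(\mathcal M_d^m)=\mu_\infty(\mathcal M_d)$ for $d=3,5,7,9$, and $\mu_\infty(\mathcal M_d^m)>\mu_\infty(\mathcal M_d)$ otherwise. In particular, $T_d=\max_x(x-\chi_k(x))$ for odd $d\ge11$.*

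## 6 Reflected maxmin copulas

Let $G_1$ and $G_2$ be the sets of indices with kernels of types (a) and (c). Formula (2) becomes
$$C(u)=\prod_i\alpha_i(u_i)\cdot\Bigl(\min_{i\in G_1}\beta_i(u_i)+\min_{i\in G_2}\beta_i(u_i)-1\Bigr)_+ .$$

**6.1 Theorem.** *For $d\ge3$,*
$$\mu_\infty(\mathcal M_d^{m\sigma})=\max_{1/2\le x\le1}\bigl(x-(2x-1)x^{\lceil d/2\rceil-2}\bigr),$$
*and the bound is attained. It equals $1/2$ for $d=3,4,5,6$.*

*Proof.* Let $a=C(u)$ and $v=u_\pi$. The stated maximum is at least $1/2$, so we may assume $a>1/2$. Let $D$ be the function of Lemma 4.1 for the partition $G_1,G_2$. Since $(s+t-1)_+\le st$ on $[0,1]^2$, we have $D(u)\ge a$, and hence $D(v)\ge a^n$.

Put $b_l=\min_{i\in G_l}\beta_i(v_i)$. Then $b_l\ge\min_iv_i\ge a$, so
$$C(v)=D(v)\Bigl(1-\frac{1-b_1}{b_1}\cdot\frac{1-b_2}{b_2}\Bigr)_+\ge a^n\,\frac{2a-1}{a^2}.$$
This proves the upper bound. The RMM copula
$$E'(u)=\bigl(\min\{u_1,\dots,u_n\}+u_{n+1}-1\bigr)_+\,u_{n+2}\cdots u_d$$
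takes the values $x$ and $(2x-1)_+x^{n-2}$ at the two points of Example 2.1, so it attains the bound. For $n=2$ and $n=3$ the polynomial is $1-x$ and $2x(1-x)$, respectively. $\square$

**6.2 Proposition.** *Let $d\ge10$. Then $\mu_\infty(\mathcal M_d^{m\sigma})>\mu_\infty(\mathcal M_d^m)$ for odd $d$, and $\mu_\infty(\mathcal M_d^{m\sigma})<\mu_\infty(\mathcal M_d^m)$ for even $d$.*

*Proof.* For $d=2k+1$ and $0<x<1$ we have
$$(2x-1)x^{k-1}<x^{k+1}\bigl(1-(1-x)^2\bigr)\le\min\{x^{k+1},\chi_k(x)\}.$$
As $T_d>1/2$, the maximum defining $T_d$ is attained in $(1/2,1)$, and the claim follows.

For $d=2k$, $k\ge5$, the derivative of $x-(2x-1)x^{k-2}$ on $[0.5,0.65]$ is at least $1-0.65^{k-3}(0.3k+0.7)>0$. So the maximum in Theorem 6.1 is attained in $(0.65,1)$. On that interval
$$(2x-1)x^{k-2}-x^{k+1}-(1-x)x^{2k}=(1-x)^2x^{k-2}(x^2+\dots+x^{k+1}-1)>0.\qquad\square$$

**6.3 Remark.** We have $\chi_k(x)\ge x^{k+2}$, and $2x-1\ge x^3$ on $[0.62,1]$. Hence all the sharp bounds of Sections 3–6 lie between $\Phi(n)$ and $\max\{0.62,\Phi(k+2)\}$ for $d\ge3$. Each of them is therefore $1-(2+o(1))\frac{\ln d}d$, whereas the bound for all copulas is $1-\frac2{d+1}$.

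## 7 Stochastic interpretation of the extremal copulas

Think of the shocks as times of occurrence. The Marshall copula $E$ arises when $X_1,\dots,X_n$ surely precede $Z$ and the other shocks surely follow it. Then $n$ components equal $Z$ and the rest are independent.

For the RMM copula $E'$, keep these first $n$ components and give the others the link $-\min$. Let $X_{n+1}$ follow $Z$ and let $X_{n+2},\dots,X_d$ precede it. Exactly one component then equals $-Z$.

For Example 5.2, take five consecutive time intervals $J_1,\dots,J_5$, with each shock uniformly distributed within whichever interval it falls in.

- The common shock $Z$ falls in $J_2$ with probability $x$, and otherwise in $J_4$.
- One component has the link $\max$, and its individual shock falls in $J_1$.
- A component with kernel $\mathsf B$ has the link $\min$, and its shock falls in $J_3$.
- A component with kernel $\mathsf A_q$ has the link $\min$. Its shock falls in $J_1$ with probability $q$, and otherwise in $J_5$.

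The event measured by $C(u)$ is just $\{Z\in J_2\}$. The event measured by $C(v)$ requires, among other things, that $n$ independent individual shocks all fall in $J_1$. This is the source of the large difference.

## 8 Conclusion

For independent shocks, we have found the maximal value of $\mu_\infty$ on each of the three families of [9] in every dimension $d\ge3$. Two features of the bivariate case do not persist. Maxmin copulas can be more asymmetric than Marshall copulas, already for $d=4$, and RMM copulas are not always the most asymmetric of the three. For instance, a four-dimensional copula with $\mu_\infty=0.3$ cannot be a Marshall copula, and one with $\mu_\infty=0.35$ cannot come from any one-factor model with stochastically increasing links.

We have not determined the pointwise maximal asymmetry functions for $d\ge3$, nor the sharp maxmin bound for each prescribed number of links of either kind.

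## Appendix: Proofs of the technical results

### Proof of Lemma 4.1

We may assume that all $u_i>0$. Put $v=u_\pi$ and
$$r_i=-\ln\alpha_i(u_i),\qquad s_i=-\ln\beta_i(u_i),\qquad t_i=r_i+s_i=-\ln u_i.$$
Let $S$ consist of one index from each $G_l$, chosen to minimize $\beta_i(v_i)$. Then $D(v)=\prod_{i\notin S}\alpha_i(v_i)\prod_{i\in S}v_i$.

Monotonicity of both generators gives $\alpha_i(v_i)\ge\alpha_i(u_i)\min\{1,v_i/u_i\}$. Therefore
$$-\ln D(v)\le\sum_ir_i+\sum_{i\notin S}(t_{\pi(i)}-t_i)_++\sum_{i\in S}t_{\pi(i)}\le2\sum_ir_i+\Lambda,$$
where $\Lambda=\sum_{i\notin S}(s_{\pi(i)}-s_i)_++\sum_{i\in S}s_{\pi(i)}$.

For $\lambda>0$ let $A=\{i:s_i>\lambda\}$. Let $\nu(\lambda)$ count the indices $i\notin A\setminus S$ with $\pi(i)\in A$, so that $\Lambda=\int_0^\infty\nu(\lambda)\,d\lambda$. Let $\rho(\lambda)$ count the groups that meet $A$. Then $\nu\le|A|$ and $\nu\le d-|A|+\rho$. So $\nu=0$ if $\rho=0$, and $\nu\le\lfloor(d+\rho)/2\rfloor\le n\rho$ otherwise. Integration gives $\Lambda\le n\sum_l\max_{i\in G_l}s_i$. Since $n\ge2$, we obtain $-\ln D(v)\le-n\ln D(u)$. $\square$

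### Proof of Lemma 5.1

We repeatedly use Chebyshev's integral inequality: for nonnegative nonincreasing functions on an interval, the mean of the product is at least the product of the means. Substituting $x=0.5$ and $x=0.6$ in the definition of $T_d$ gives
$$T_3\ge\tfrac14,\quad T_4>\tfrac13,\quad T_5>0.38,\quad T_d>0.45\ \ (d\ge6),\quad T_d>\tfrac12\ \ (d\ge8).\tag{5}$$

Fix $v=u_\pi$, and put $a=C(u)$, $b=C(v)$, $\Delta=a-b$. We may assume $\Delta>0$. Then $0<a<1$, and all entries of $u$ and $v$ are at least $a$. Write $h_i=K_i(u_i,\cdot)$ and $g_i=K_i(v_i,\cdot)$.

Let $I=\{i:v_i<u_i\}$. We have $g_i\le h_i$ for $i\in I$, and $g_i\ge h_i$ otherwise. No cycle of $\pi$ lies inside $I$. Hence $I$ splits into *runs*, that is, maximal sequences $i_1,\dots,i_m$ in $I$ with $i_{l+1}=\pi(i_l)$. Each run has a *predecessor* $\pi^{-1}(i_1)$ and a *successor* $\pi(i_m)$, both outside $I$. Distinct runs have distinct predecessors and distinct successors. Let $N\ge1$ be the number of runs and let $M=|I|-N$. Then
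$$2N+M\le d.$$

**Step 1. One run.** Suppose $N=1$, and let the run have length $m\le d-1$. Put $w_0=u_{i_1}$ and $w_l=v_{i_l}$, so that $w_0>\dots>w_m\ge a$. Removing $g_{i_1},\dots,g_{i_l}$ from (2) by Chebyshev's inequality and then applying (1), we get
$$b\ge w_1\cdots w_l\,\bigl(a-(w_l-w_m)\bigr),\qquad0\le l\le m.$$
Let $b_l=b/(w_1\cdots w_l)$ and $\delta_l=(a-b_l)_+$. Then $\delta_l\le w_l-w_m\le w_l-a$. In particular, $\delta_m=0$ and $\Delta=\delta_0\le w_0-w_m$. Since $b_{l-1}=w_lb_l\ge(a+\delta_l)(a-\delta_l)$,
$$\delta_{l-1}\le a-a^2+\delta_l^2\le\tfrac14+\delta_l^2.\tag{6}$$
Iteration bounds $\Delta$ by $1/4$ for $m=1$, by $5/16$ for $m=2$, by $0.371$ for $m\le4$, by $0.401$ for $m\le6$, and by $1/2$ for all $m$.

By (5), only $(d,m)=(4,3)$ and $(d,m)=(3,2)$ remain. In both cases there is a single index $i_0\notin I$, and $u_{i_0}=w_m$, $v_{i_0}=w_0$.

*The case $(4,3)$.* Suppose $\Delta\ge1/3$. Chebyshev's inequality gives $b\ge w_0w_1w_2w_3$, so $b_2\ge(a+\frac13)a$ and $\delta_2\le1/9$. By (6), $\delta_1<0.27$ and then $\Delta<1/3$, a contradiction.

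*The case $(3,2)$.* Suppose $\Delta>1/4$. Relabel $i_0,i_1,i_2$ as $0,1,2$, and put $x=w_2$. Then $x>1/4$ and $w_0\ge x+\Delta$. Choose $\tau\in[x,1)$ with $\int_0^\tau g_0=x$, and set
$$c=\frac x\tau,\qquad e=\frac{w_0-x}{1-\tau},\qquad s=\int_\tau^1g_2,\qquad r=\int_0^\tau(1-h_2).$$
By monotonicity, $c\ge e$, $g_0\ge e$ on $[0,\tau]$, and $0\le s\le(1-\tau)x$. Chebyshev's inequality, applied first on $[0,1]$ and then on the two subintervals, gives
$$b\ge w_1\int_0^1g_0g_2\ge w_1Q,\qquad\text{where } Q=c(x-s)+es\ge0.$$

The function $g_0\mathbf 1_{[0,\tau]}-h_0$ has integral zero, is nonnegative up to $\tau$, and is nonpositive afterwards. As $h_2$ is nonincreasing,
$$a\le\int_0^1h_0h_2\le\int_0^\tau g_0h_2\le x-er.$$
Also $w_1=\int_0^1h_2\ge\tau-r+s$. Finally, $x(1-x)<\Delta$ implies
$$Q\le\frac b{w_1}\le\frac{x-\Delta}x\le\frac\Delta{1-x}\le e.$$
Together these estimates yield
$$\Delta\le x-er-(\tau+s-r)Q\le x-(\tau+s)Q.$$

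The product $(\tau+s)Q$ is concave in $s$. It equals $x^2$ at $s=0$. At $s=(1-\tau)x$ it equals $(\tau+(1-\tau)x)\,xw_0\ge x^2(2-x)(x+\frac14)$. Thus
$$\Delta\le x-x^2\min\{1,(2-x)(x+\tfrac14)\}.$$
For $x\ge0.36$ the minimum is $1$, and $\Delta\le1/4$. For $1/4<x<0.36$ the minimum is at least $7/8$, and $\Delta\le x-\frac78x^2<1/4$. Both contradict the assumption.

From now on $N\ge2$, and so $d\ge4$.

**Step 2. Reduction to a factor with two values.** Put $\varepsilon=1-a$ and
$$p_i=\frac1a\int_0^ah_i,\qquad c_i=\frac1a\int_0^ag_i,\qquad e_i=\frac1\varepsilon\int_a^1g_i .$$
Then $0<p_i\le1$, $c_i\ge v_i\ge e_i$ and $ac_i+\varepsilon e_i=v_i$. Chebyshev's inequality on $[0,a]$ and on $[a,1]$ gives
$$b\ge a\prod_ic_i+\varepsilon\prod_ie_i .\tag{7}$$

In Example 5.2 all $p_i$ equal $1$. The following inequality compensates for smaller values:
$$u_j\prod_{i\ne j}p_i\ge a\qquad\text{for every } j.\tag{8}$$
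To prove it, let $H=\prod_ih_i$, and for $R>0$ let $\varphi=\min\{R,\prod_{i\ne j}h_i^{-1}\}$, with $1/0=\infty$. Then $\varphi$ is nondecreasing and $h_j\ge H\varphi$. The function $H-\mathbf 1_{[0,a]}$ has integral zero, is nonpositive up to $a$, and is nonnegative afterwards. Hence $u_j\ge\int_0^1H\varphi\ge\int_0^a\varphi$.

Now let $R\to\infty$. All $h_i$ are positive on $[0,a)$, and a product of reciprocals is a convex function on the positive orthant. Jensen's inequality gives
$$u_j\ge\int_0^a\prod_{i\ne j}h_i^{-1}\ge a\prod_{i\ne j}p_i^{-1},$$
which is (8).

Let $P=\prod_ip_i$, and let $W$ be the product of the final values $v_{i_m}$ of all runs. Then $W=u_{j_1}\cdots u_{j_N}$, where $j_1,\dots,j_N$ are the successors. By (8), $u_{j_1}P/p_{j_1}\ge a$ and $u_{j_2}p_{j_1}\ge a$. Each other factor of $W$ is at least $a$, so
$$PW\ge a^N.\tag{9}$$

For $i\in I$ put $\xi_i=e_i/v_i\in[0,1]$. Since $h_i\ge g_i$,
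$$c_i=v_i\,\frac{1-\varepsilon\xi_i}a,\qquad u_i\ge ap_i+\varepsilon e_i\ge a(p_i+\varepsilon\xi_i).\tag{10}$$
With $y=1-\varepsilon^2=a(2-a)$, this implies
$$u_ic_i\ge p_iv_i(1-\varepsilon^2\xi_i^2)\ge y\,p_iv_i.$$
Use this bound for the indices of $I$ that are not first in their run. Use $c_i\ge v_i\ge p_iv_i$ for first indices, and $c_i\ge p_i$ outside $I$. The quotients $v_i/u_i$ telescope along each run, so $\prod_ic_i\ge y^MPW$. By (7) and (9),
$$b\ge a^{N+1}y^M.\tag{11}$$

**Step 3. The largest number of runs.** Suppose $N=k$. If $d=2k+1$ and $M=0$, then (11) gives $\Delta\le a-a^{k+1}\le T_d$. Otherwise $2k+M=d$, and every index outside $I$ is the predecessor of a run.

Let $I_1$ be the set of first indices of runs. For $i\in I_1$ and $j=\pi^{-1}(i)$, (10) gives
$$c_j\ge p_ip_j,\qquad ac_j+\varepsilon e_j=u_i\ge p_ip_j(a+\varepsilon e_i).$$
The right-hand side of (7) equals $a(X-Y)c_j+Y(ac_j+\varepsilon e_j)$, where $X=\prod_{l\ne j}c_l\ge Y=\prod_{l\ne j}e_l$. So it does not increase if $(c_j,e_j)$ is replaced by $p_ip_j\,(1,e_i)$. The first entry of the new pair is again at least the second, so we can make this replacement for every run in turn. We obtain
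$$b\ge P'\prod_{i\in I}v_i\cdot\Bigl[a\prod_{i\in I}\frac{1-\varepsilon\xi_i}a+\varepsilon\,\Theta\prod_{i\in I}\xi_i\prod_{i\in I_1}\xi_i\Bigr],\tag{12}$$
where $P'=P/\prod_{i\in I\setminus I_1}p_i$ and $\Theta=\min\{\frac12,\prod_{i\in I_1}v_i\}$.

As a function of one $\xi_i$ with $i\in I_1$, the bracket has the form $X'(1-\varepsilon\xi_i)+\varepsilon Y'\xi_i^2$ with $X'\ge1$ and $Y'\le\frac12$. It is therefore nonincreasing on $[0,1]$. Hence (12) remains true if we put $\xi_i=1$ for all $i\in I_1$.

*Even dimension.* Here $M=0$, and (9) and (12) give
$$b\ge a^k\bigl(a+\varepsilon\min\{\tfrac12,a^k\}\bigr).$$
If $a^k\le\frac12$, this proves $\Delta\le T_d$. Otherwise $\Delta\le a-a^k(1+a)/2$. On $[2^{-1/k},1]$ this function has derivative at most $1-ka^k\le0$. It is thus bounded by its value at $2^{-1/k}$, which is at most $T_d$.

*Odd dimension.* Here $M=1$. Let $i_1,i_2$ be the run of length two, and put $p=p_{i_2}$ and $\zeta=\varepsilon\xi_{i_2}\in[0,\varepsilon]$. By (10), $v_{i_1}=u_{i_2}\ge a(p+\zeta)$. So (9) and (12) give
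$$b\ge a^{k+1}\Bigl(1+\frac\zeta p\Bigr)\Bigl(1-\zeta+\zeta\min\{\tfrac12,a^k(p+\zeta)\}\Bigr).$$
If the minimum is $\frac12$, then $b\ge a^{k+1}(1+\zeta)(1-\zeta/2)\ge a^{k+1}$. Otherwise $b\ge a^{k+1}f(p)$, where
$$f(p)=(1+\zeta/p)(1-\zeta)+a^k\zeta(p+\zeta)^2/p .$$
On $(0,1]$ we have $f'\le\zeta\bigl(a^k-(1-\zeta)\bigr)\le0$, because $1-\zeta\ge a$. Therefore
$$f(p)\ge f(1)\ge1-\zeta(1+\zeta)^2\Bigl(\frac\zeta{(1+\zeta)^2}-a^k\Bigr)_+ .$$
The last expression is nonincreasing in $\zeta\in[0,1]$. At $\zeta=\varepsilon$ it equals $\min\{1,\chi_k(a)/a^{k+1}\}$. In both cases $b\ge\min\{a^{k+1},\chi_k(a)\}$, so $\Delta\le T_d$.

**Step 4. An intermediate number of runs.** Suppose $2\le N\le k-1$. Then $k\ge3$, and by (5) we may assume $a>0.45$. In this range $y^2/a=a(2-a)^2\ge1$, so (11) gives
$$b\ge a^{N+1}y^{d-2N}\ge a^ky^{d-2k+2}.$$

*Even dimension.* Here $b\ge a^{k+1}\cdot a(1+\varepsilon)^2$, and
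$$a(1+\varepsilon)^2=1+\varepsilon a^2+\varepsilon^2(1-2\varepsilon).$$
If $a\ge\frac12$, then $b\ge a^{k+1}+\varepsilon a^{k+3}\ge a^{k+1}+\varepsilon a^{2k}$, as required. If $a<\frac12$, then by (5) only $d=6$ needs attention, and there $\Delta\le a-a^4\le\frac7{16}<T_6$.

*Odd dimension.* Here $b\ge a^{k+1}\lambda(a)$, where $\lambda(a)=a^2(2-a)^3$. The function $\lambda$ increases on $[0,\frac45]$ and then decreases to $\lambda(1)=1$. Moreover, $\lambda(\frac{11}{18})=\frac{1890625}{1889568}>1$. So there is $a_1<\frac{11}{18}$ with $\lambda\le1$ on $[0,a_1]$ and $\lambda\ge1$ on $[a_1,1]$. If $a\ge a_1$, then $b\ge a^{k+1}$ and we are done.

Let $a<a_1$. If $k\ge4$, the derivative of $a^{k+1}\lambda(a)$ on $[0,a_1]$ is at most
$$(k+3)a^k\lambda(a)\le7\Bigl(\frac{11}{18}\Bigr)^4<1.$$
Hence $\Delta\le a_1-a_1^{k+1}\le T_d$. If $k=3$, then $b\ge(ay)^3\ge\frac34ay-\frac14$, and so
$$\Delta\le\frac{17}{36}-\frac29\Bigl(1-\frac32a\Bigr)^3<\frac{17}{36}<\frac58-\Bigl(\frac58\Bigr)^4\le T_7 .$$
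All cases are now covered. $\square$

### Proof of Proposition 5.4

We compare $T_d$ with $\Phi(n)$. For $d=2k$ we have $x^{k+1}+(1-x)x^{2k}<x^k$ on $(0,1)$, so $T_d>\Phi(k)$.

Let $d=2k+1$. For $0<x<1$, the inequality $\chi_k(x)<x^{k+1}$ is equivalent to
$$x^k<\frac{1-x}{(2-x)^2}.\tag{13}$$
The left-hand side increases and the right-hand side decreases, so (13) holds exactly on an interval $(0,x_k)$.

Suppose $k\ge5$. The maximizer $x^*=(k+1)^{-1/k}$ of $x-x^{k+1}$ is at most $1-\frac3{2k}$, because $(1-\frac3{2k})^k\ge0.7^5>\frac16$. At $x^*$ the right-hand side of (13) is therefore at least $6k/(2k+3)^2>1/(k+1)$. So (13) holds there, and $T_d>\Phi(k+1)$.

For $k\le4$ we must show that $x-\chi_k(x)\le\Phi(k+1)$ on $[0,x_k]$. Substitution in (13) gives
$$x_1<0.25,\qquad x_2<0.5,\qquad x_3<0.6,\qquad x_4<0.66.$$
This settles $k=1$, since $\Phi(2)=0.25$.

For $k=2,3,4$ we have $\chi_k''=(2x^{k+2}-x^{k+3})''+x^{2k-1}q_k(x)$. The first term is nonnegative on $[0,1]$, and
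$$\begin{aligned}q_2&=80-240x+210x^2-56x^3,\\ q_3&=168-448x+360x^2-90x^3,\\ q_4&=288-720x+550x^2-132x^3.\end{aligned}$$
These cubics decrease on $[0,0.5]$, $[0,0.6]$ and $[0,0.66]$, respectively, and are positive at the right endpoints. So $\chi_k$ is convex on the corresponding interval.

We have $\chi_2'(0.5)=59/64$ and $\chi_3'(0.6)=0.99926784$. Thus for $k=2,3$ the function $x-\chi_k(x)$ increases on $[0,x_k]$, and it is at most $x_k-x_k^{k+1}\le\Phi(k+1)$ there.

For $k=4$, direct evaluation gives
$$0.651-\chi_4(0.651)<0.534980,\qquad0.996<\chi_4'(0.651)<1<\chi_4'(0.652).$$
By concavity, the maximum of $x-\chi_4(x)$ on $[0,0.66]$ is attained in $[0.651,0.652]$ and is less than $0.534984$. On the other hand, $\Phi(5)\ge0.67-0.67^5>0.534987$. $\square$
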